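\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf\large Sparse and group sparse recovery in polynomial time\\ beyond the strong threshold of $\ell_1$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
Lower-order regularization recovers sparse vectors under weaker conditions than $\ell_1$ regularization, but its guarantees concern points that efficient algorithms are not known to reach. We show that, for Gaussian matrices, part of this advantage is attainable in polynomial time. Fix any undersampling ratio in $(0,1)$ and any group size, including one. Let $r$ be the number of groups, and let $S_1(A)$ be the largest sparsity at which $\ell_1$ (or $\ell_{2,1}$) minimization recovers all vectors. We give a deterministic polynomial-time method which, for all but an exponentially small fraction of matrices $A$, recovers every vector with at most $S_1(A)+\theta r$ nonzero groups, where $\theta>0$ is independent of the dimension. The method converges linearly and is stable under arbitrary noise. Thus the strong phase transition of convex relaxation is not a computational barrier. For $q<1$ close to $1$, the method attains the whole range of the lower-order restricted eigenvalue condition. The proof rests on structural properties of all null vectors that nearly violate the null space property, which we derive without knowing the value of the threshold.\\

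\noindent{\bf Key words}\quad Sparse recovery, group sparsity, strong threshold, restricted eigenvalue condition, lower-order regularization, proximal method, Gaussian matrix.

\section{Introduction}
A central task of compressive sensing is to recover a sparse vector $\bar x\in\R^n$ from
\[
b=A\bar x+e,
\]
where $A\in\R^{m\times n}$, $m<n$, and $e$ is unknown noise. We split the coordinates into $r$ groups of size $d$, so that $n=rd$; ordinary sparsity is the case $d=1$. We write $x_i\in\R^d$ for the $i$-th group of $x$ and $|x_i|$ for its Euclidean norm, and call $x$ \emph{$S$-sparse} if at most $S$ of its groups are nonzero. Without noise, the usual estimators solve
\begin{equation}\label{eq-Pq}
\min\ \|x\|_{2,q}^q:=\sum_{i=1}^r|x_i|^q\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $0<q\le1$. For $q=1$ this is the convex problem underlying the Lasso and the group Lasso. For $q<1$ it is strongly NP-hard \cite{GJY}.

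\subsection{Lower-order restricted eigenvalue conditions}
Hu, Li, Meng, Qin and Yang \cite{HLMQY} analyzed the penalized form of \eqref{eq-Pq} under a group restricted eigenvalue condition, the $(2,q)$-GREC$(S,S)$, called the $q$-REC when $d=1$. It asks for $\phi>0$ such that $\|Ah\|_2\ge\phi\|h_{\mathcal N}\|_2$ whenever $|\cJ|\le S$ and $\|h_{\cJ^c}\|_{2,q}\le\|h_\cJ\|_{2,q}$. Here $\mathcal N$ consists of $\cJ$ and the $S$ largest remaining groups of $h$. By compactness, this is equivalent to the null space property
\begin{equation}\label{eq-NSP}
\|h_\cJ\|_{2,q}<\|h_{\cJ^c}\|_{2,q}\quad\text{for all }h\in\ker A\setminus\{0\}\text{ and }|\cJ|\le S,
\end{equation}
which holds exactly when \eqref{eq-Pq} recovers every $S$-sparse vector; see \cite{GN,SPH}. Let $S_q(A)$ be the largest $S$ satisfying \eqref{eq-NSP}.

It is shown in \cite{HLMQY} that the condition weakens as $q$ decreases, and a $2\times3$ matrix is given with $S_{1/2}(A)>S_1(A)$. However, the global recovery bound of \cite{HLMQY} applies to a level set of the objective, while the proximal gradient method studied there is only shown to reach a critical point. This leaves open whether an efficient method can recover all vectors at sparsity levels between $S_1(A)$ and $S_q(A)$.

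\subsection{The strong threshold for Gaussian matrices}
For Gaussian $A$ with $m$ proportional to $n$, the number $S_1(A)$ is proportional to $n$ and is called the \emph{strong threshold}. Explicit lower bounds for it were found by Donoho and Tanner \cite{Donoho,DT} for $d=1$, and in \cite{SPH,Stojnic09} for groups. Bounds for $S_q(A)$ appear in \cite{Stojnic13,WXT}, but they concern global minimizers of \eqref{eq-Pq}. The restricted isometry guarantees for greedy and thresholding methods lie well below the strong threshold \cite{BCTT}. For general matrices, there is conditional hardness in terms of the restricted condition number \cite{LMW}.

Efficient methods do improve on $\ell_1$ minimization in two other settings. If $A$ may be designed, algebraic decoding reaches sparsity $m/2$ \cite{AT}. If $\bar x$ is chosen independently of $A$, the benchmark is the \emph{weak} threshold. It is exceeded by message passing with nonconvex denoisers \cite{DJM}, and by two-step reweighted $\ell_1$ minimization for suitable amplitude distributions \cite{KXAH}. These results do not cover all sparse vectors for one Gaussian matrix. We know of no earlier polynomial-time method that provably exceeds the strong threshold of $\ell_1$ minimization by a constant factor.

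\subsection{The aim of the paper}
Our aim is to give such a method, for every undersampling ratio and every fixed group size. We compare it with $S_1(A)$ itself, so the improvement does not depend on whether the known bounds for $S_1(A)$ are sharp.

As in \cite{KXAH}, the closest earlier work, we start from the fact that the convex solution is still informative just above the threshold. Its error $h$ nearly attains equality in \eqref{eq-NSP} with $q=1$. We prove that \emph{every} such null vector has at most about $m$ non-negligible groups, has light tails, and has many groups that are small but not negligible. It follows that $h$ correlates with one of two sign vectors of the current iterate, or with one of boundedly many eigenvectors of a computable matrix. Trying these directions gives a contraction.

Several ideas have precedents. Our count of non-negligible groups is an analogue of isostaticity in the physics of jamming \cite{FP}. The smallness of the set of near-optimizers of a Gaussian problem is a theme of \cite{Eldan}. Local modifications are used to separate unknown thresholds in percolation \cite{AG}, and searching a low-dimensional eigenspace is the method of \cite{ABS}.

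\subsection{Main contributions}
Let $A$ be Gaussian with $\delta\le m/n\le1-\delta$. The following hold with probability exponentially close to one.
\begin{enumerate}[(i)]
\item There is $\theta=\theta(\delta,d)>0$ such that a deterministic polynomial-time method recovers every $S$-sparse vector, where $S=S_1(A)+\lfloor\theta r\rfloor$. For all $\bar x$ and $e$, its iterates satisfy
\[
\|x^k-\bar x\|_2\le C\left(2^{-k}\|\bar x\|_2+\sigma_S(\bar x)+\|e\|_2\right),
\]
where $\sigma_S(x)$ is the Euclidean distance from $x$ to the $S$-sparse vectors (Theorem \ref{thm-main}). The method needs neither $S$ nor the noise level.
\item For every $q\in(0,1)$, the gap $S_q(A)-S_1(A)$ is proportional to $r$ (Theorem \ref{thm-gap}).
\item For $q$ close to $1$, the method finds the global minimizer of \eqref{eq-Pq} on every instance for which the $(2,q)$-GREC guarantees recovery (Corollary \ref{cor-q}).
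\end{enumerate}
The constant $\theta$ given by the proof is small, and we do not evaluate it.

\subsection{The organization of the paper}
Section 2 establishes the structure of nearly critical null vectors and the gap between the GRECs. Section 3 presents the method and proves its convergence and recovery bound.

\section{Nearly critical null vectors}
Fix $d\ge1$ and $\delta\in(0,1/2)$. Throughout, $\delta\le m/n\le1-\delta$, $n$ is large, and $A$ has independent $N(0,1/m)$ entries. The letters $c,C$ denote positive constants that depend only on $\delta,d$ and may change from line to line. An event has \emph{overwhelming probability} if it fails with probability at most $e^{-c'n}$ for all large $n$, where $c'>0$ may also depend on the fixed parameters of the statement. We write $\|\cdot\|$ for Euclidean and operator norms. Calligraphic index sets are sets of groups.

Put $N:=n-m$. Since $\ker A$ is uniformly distributed on the Grassmannian, we may assume that it is the range of a matrix $G\in\R^{n\times N}$ with independent $N(0,1)$ entries. For a sparsity level $S$, define
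\[
\Phi_\cS(h):=\sum_{i\notin\cS}|h_i|-\sum_{i\in\cS}|h_i|,\qquad \Phi(h):=\min_{|\cS|=S}\Phi_\cS(h).
\]
By \eqref{eq-NSP} and the Cauchy--Schwarz inequality, for $j\ge0$,
\begin{equation}\label{eq-above}
S\le S_1(A)+j\quad\Longrightarrow\quad\Phi(h)\ge-2\sqrt j\,\|h\|\quad\text{for all }h\in\ker A.
\end{equation}

\subsection{Basic properties of Gaussian matrices}
Besides standard concentration and singular value bounds, we use three published results.
\begin{enumerate}[(F1)]
\item If a set has standard Gaussian measure at least $1/2$, then the points at distance at least $u$ from it have measure at most $e^{-u^2/2}$ \cite{Ledoux}.
\item If $X\in\R^{m\times l}$ and $g\in\R^l$ are standard Gaussian and $E$ is a nonempty closed set of unit vectors, then $\mathbb E\min_{f\in E}\|Xf\|\ge\sqrt{m-1}-\mathbb E\max_{f\in E}\ip gf$ \cite{Gordon}.
\item The section of a cube $[-\eta,\eta]^j$ by an $l$-dimensional linear subspace has $l$-volume at least $(2\eta)^l$ \cite{Vaaler}.
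\end{enumerate}

\begin{lemma}\label{lem-basic}
There are constants $c_0,c_1,c_2\in(0,1/4)$ and $C_0$ such that, with $\bar S:=\lfloor(1/2-c_1)m/d\rfloor$, the following hold with overwhelming probability.
\begin{enumerate}[{\rm(i)}]
\item The $m$ singular values of $A$ lie in $[c,C]$, and $S_1(A)\le(1/2-2c_1)m/d$.
\item $\|G\|\le2\sqrt n$, and $\sigma_{2\bar S}(Gy)\ge2c_2\sqrt n$ for every unit vector $y$.
\item For every unit vector $y$ and $|\cS|\le\bar S$, at least $c_0r$ groups $i\notin\cS$ satisfy $c_0\le|(Gy)_i|\le C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on singular values and on $\|G\|$ are standard.

(i) A uniformly random unit null vector supported on the first $\lfloor m/d\rfloor+1$ groups is distributed as a normalized Gaussian vector on those groups. If $X$ has the $\chi_d$ distribution and $\mu$ is slightly above its median, then $\mathbb P(X>\mu)<1/2$ and $\mathbb E[X1_{X>\mu}]>\mathbb EX/2$. Hence, with overwhelming probability, a fraction of these groups bounded away from and below $1/2$ carries more than half of the $\ell_{2,1}$ norm. This gives $c_1$.

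(ii) Suppose $\sigma_{2\bar S}(Gy)<u\sqrt n$, where $u<1$. Then $\sigma_{2\bar S}(Gy_0)\le3u\sqrt n$ for a point $y_0$ of a fixed $u$-net of the sphere, of size at most $(3/u)^N$. Deleting $2\bar S$ groups leaves $n'\ge N+2c_1m$ coordinates. So the probability is at most $2^r(3/u)^N(Cu)^{n'}\le C^nu^{2c_1\delta n}$, which is exponentially small for a small constant $u$.

(iii) Delete $\cS$ and the $\bar S$ largest groups. By (ii), the remaining groups have norms at most $2\sqrt{n/\bar S}\le C_0$, and their squared norms sum to at least $4c_2^2n$. The claim follows.
\end{proof}

From now on we work on the event of Lemma \ref{lem-basic}.

\begin{definition}
Let $S\le\bar S$ and $\epsilon>0$. A pair $(h,\cS)$ with $h=Gy$, $\|y\|=1$ and $|\cS|=S$ is \emph{$\epsilon$-critical} if
\[
\Phi_\cS(h)\le\epsilon n\qquad\text{and}\qquad\Phi(Gy')\ge-\epsilon n\quad\text{for all unit vectors }y'.
\]
\end{definition}

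Our statements about critical pairs hold for all $S\le\bar S$ at once. By a union bound, it suffices to prove them for fixed $S$.

\subsection{A change-of-measure inequality}
Suppose that a critical vector $Gy$ has an unwanted property. We replace $G$ by $G'=G-aw^\top$, where $w$ is a noisy copy of $y$ and $a$ shrinks a few groups outside $\cS$. This lowers $\Phi$ at $y$ almost as much as at any other point, so $y$ can be nearly recovered from $G'$. If there are many more ways to make the change than to undo it, then $G$ was improbable. The next lemma makes this precise. All sets and choices to which we apply it are semialgebraic, hence measurable.

\begin{lemma}\label{lem-count}
Let $0<\zeta\le1/4$, let $\mathcal A\subset\R^n$ be finite, and let $\mathcal E\subseteq\R^{n\times N}$. Assign to each $G'\in\R^{n\times N}$ a finite list $\mathcal L(G')$ of triples $(a,y',L)$, with $a\in\mathcal A$, $\|y'\|=1$ and $L\in\R$, such that
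\[
\sum_{(a,y',L)\in\mathcal L(G')}e^{NL/\zeta^2}\le Z.
\]
Suppose that each $G\in\mathcal E$ admits $M$ pairs $(a^j,y^j)$, with $a^j\in\mathcal A$ and $\|y^j\|=1$, such that:
\begin{enumerate}[{\rm(a)}]
\item if $j\ne j'$, then $a^j\ne a^{j'}$ or $\|y^j-y^{j'}\|>4\zeta$;
\item $\ip{a^j}{Gy^j}-\frac35\|a^j\|^2\ge\Gamma$;
\item whenever $\|w-y^j\|\le2\zeta$, the list $\mathcal L(G-a^jw^\top)$ contains a triple $(a^j,y',L)$ with $\ip w{y^j-y'}\le L$.
\end{enumerate}
Then $\mathbb P(G\in\mathcal E)\le3Ze^{-\Gamma}/M$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $G$, and $p_y$ the density of $N(y,\zeta^2I/N)$. Call $w$ good for $(G,j)$ if
\[
\|w-y^j\|\le2\zeta,\qquad\|w\|^2\le6/5,\qquad\ip{a^j}{G(w-y^j)}\ge0.
\]
For large $N$, this has $p_{y^j}$-probability at least $1/3$. For good $w$, put $G':=G-a^jw^\top$ and take the triple from (c). Then
\[
\frac{\varphi(G)}{\varphi(G')}=e^{-\ip{a^j}{Gw}+\|a^j\|^2\|w\|^2/2}\le e^{-\Gamma},\qquad
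\frac{p_{y^j}(w)}{p_{y'}(w)}=e^{N\ip w{y^j-y'}/\zeta^2}\le e^{NL/\zeta^2}.
\]
By (a), for given $(G,w,a)$ there is at most one $j$ for which $a^j=a$ and $w$ is good. For fixed $(a,w)$, the map $G\mapsto G'$ is a translation. Therefore
\begin{align*}
\frac M3\,\mathbb P(G\in\mathcal E)&\le\int_{\mathcal E}\sum_j\int_{w\text{ good}}\varphi(G)p_{y^j}(w)\,dw\,dG\\
&\le e^{-\Gamma}\iint\varphi(G')\sum_{(a,y',L)\in\mathcal L(G')}e^{NL/\zeta^2}p_{y'}(w)\,dw\,dG'\le e^{-\Gamma}Z.\qedhere
\end{align*}
\end{proof}

We next describe the vectors $a$. For $0<\nu\le1/4$, fix a maximal $\nu$-separated subset $W_\nu$ of the unit sphere of $\R^d$, so that $|W_\nu|\le(3/\nu)^d$. A \emph{shift} of $h$ with lengths $0\le\gamma_i\le|h_i|$ is the vector with groups $a_i=\gamma_i\omega_i$, where $\omega_i\in W_\nu$ is nearest to $h_i/|h_i|$. When $d=1$, $\omega_i$ is simply the sign of $h_i$. We have
\begin{equation}\label{eq-round}
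\ip{\omega_i}{h_i}\ge(1-\nu^2/2)|h_i|,\qquad|h_i-s\omega_i|\le|h_i|-s+s\nu\quad(0\le s\le|h_i|),
\end{equation}
and consequently
\begin{equation}\label{eq-reward}
\ip ah-\tfrac35\|a\|^2\ge\tfrac13\sum_i\gamma_i|h_i|\ge0.
\end{equation}
We also use the following identity, valid for unit vectors $\omega,\omega'$ and real $s,s'$:
\begin{equation}\label{eq-angle}
|s\omega+s'\omega'|^2=(s+s')^2-ss'|\omega-\omega'|^2.
\end{equation}

Finally, let $(h,\cS)$ be $\epsilon$-critical with $h=Gy$, and let $G'=G-aw^\top$. Let $y'$ minimize the even function $\Phi(G'\,\cdot)$ on the unit sphere. Put $\rho:=\ip wy$ and $\rho':=\ip w{y'}$, choosing the sign of $y'$ so that $\rho'\ge0$, and put $h':=G'y'$. Then $\Phi(h'+\rho'a)=\Phi(Gy')\ge-\epsilon n$ and $\Phi(h')\le\Phi_\cS(h-\rho a)$. Hence
\begin{equation}\label{eq-decode}
\Phi_\cS(h)-\Phi_\cS(h-\rho a)\le\Phi(h'+\rho'a)-\Phi(h')+2\epsilon n.
\end{equation}

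\subsection{Structure of critical pairs}
We first bound the number of non-negligible groups.

\begin{proposition}\label{prop-support}
For every $\eta\in(0,1)$ there is $\epsilon>0$ such that, with overwhelming probability, every $\epsilon$-critical pair has at most $m+\eta n$ groups with $|h_i|\ge\eta$.
\end{proposition}
\begin{proof}
Suppose that $\cT:=\{i:|h_i|\ge\eta\}$ is larger, where $h=Gy$. Consider the vectors $f\in\R^\cT$ for which $(f_ih_i/|h_i|)_{i\in\cT}$, extended by zero, equals $Gy_f$ for some $y_f\perp y$, and for which $\sum_{\cT\setminus\cS}f_i=\sum_{\cT\cap\cS}f_i$. These are at most $m+2$ linear conditions, so such vectors include a subspace $V$ of dimension $l:=\lceil\eta n/2\rceil$.

A ball of radius $\eta\sqrt l/5$ in $V$ has volume at most $\eta^l$. By (F3), $V\cap[-\eta,\eta]^\cT$ contains $M:=2^l$ points at mutual distance at least $\eta\sqrt l/5$. Each of them satisfies $\Phi_\cS(G(y+y_f))=\Phi_\cS(h)$ and $1\le\|y+y_f\|\le C$. Normalization is bi-Lipschitz on bounded subsets of $y+y^\perp$. We thus obtain unit vectors $y^1,\dots,y^M$ such that every $(Gy^j,\cS)$ is $\epsilon$-critical and the mutual distances exceed $4\zeta$, for some $\zeta=\zeta(\eta)\in(0,1/4]$.

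Let $\nu$ be small and $\epsilon:=\nu^2$. By Lemma \ref{lem-basic}(iii), there is a shift $a^j$ of $Gy^j$ with length $\gamma:=c_0/2$ on $l':=\lceil\nu r\rceil$ groups outside $\cS$ and length zero elsewhere. If $\|w-y^j\|\le2\zeta$, then $1/2\le\rho\le3/2$. Since $\Phi$ is $1$-Lipschitz for $\|\cdot\|_{2,1}$, \eqref{eq-round} and \eqref{eq-decode} give
\[
\rho\gamma(1-\nu)l'\le\rho'\gamma l'+2\epsilon n,
\]
so $\rho-\rho'\le C\nu$.

Let $\mathcal L(G')$ consist of all triples $(a,\pm y',C\nu)$ in which $a$ has $l'$ nonzero groups, each in $\gamma W_\nu$. We may take
\[
Z=2\binom r{l'}(3/\nu)^{dl'}e^{C\nu n/\zeta^2},
\]
which is at most $2^{l/2}$ if $\nu$ is small in terms of $\eta$. Lemma \ref{lem-count} with $\Gamma=0$ bounds the probability by $3\cdot2^{-l/2}$.
\end{proof}

The second property is a tail bound on $\cS$.

\begin{proposition}\label{prop-tail}
There is a constant $C_1$ with the following property. For every $\eta_0>0$ there is $\epsilon>0$ such that, with overwhelming probability, every $\epsilon$-critical pair, every $\cH\subseteq\cS$ and every $\eta\in[\eta_0,1/2]$ satisfy
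\[
\|h_\cH\|_{2,1}\le\eta r\quad\Longrightarrow\quad\|h_\cH\|^2\le C_1\eta r\log(1/\eta).
\]
\end{proposition}
\begin{proof}
By dyadic rounding and the bound $\|h\|^2\le4n$, it suffices to treat one sufficiently small $\eta$. Groups with $|h_i|<1$ contribute at most $\eta r$ to $\|h_\cH\|^2$, so we may assume that $\cH$ contains none. Take $\zeta=1/4$, $\nu=\eta$ and $\epsilon=\eta^2$, and suppose that the implication fails.

Put $\gamma:=c_0/4$, and choose a set $\cU$ of $\lceil8\eta r/\gamma\rceil$ groups outside $\cS$ with $|h_i|\ge c_0$. Let $a$ be the shift of $h$ with length $\gamma$ on $\cU$, length $\gamma_i=\lfloor|h_i|\rfloor$ on $\cH$, and length zero elsewhere. Then $P:=\gamma|\cU|$ and $Q:=\sum_\cH\gamma_i$ satisfy $Q\le\eta r\le P/8$. The vector $a$ determines $\cU$, $\cH$ and the $\omega_i$. It belongs to a fixed set of size at most
\[
\binom r{|\cU|}\binom{r+\lfloor\eta r\rfloor}{\lfloor\eta r\rfloor}(3/\eta)^{d(|\cU|+\eta r)}\le e^{C\eta r\log(1/\eta)}.
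\]

Given $a$, define
\[
\Psi(u):=\min_{\cH\subseteq\cS'\subseteq\cU^c,\ |\cS'|=S}\Big(\sum_{i\notin\cS'}|u_i|-\sum_{i\in\cS'\setminus\cH}|u_i|\Big)-\sum_{i\in\cH}\ip{\omega_i}{u_i}.
\]
Note that $\Psi\ge\Phi$. Given $G'$ and $a$, let $y'$ minimize $\Psi(G'y')$ over the unit vectors satisfying $\ip{\omega_i}{(G'y')_i}\ge\gamma$ for all $i\in\cU$, if there are any.

Now let $G'=G-aw^\top$ with $\|w-y\|\le1/2$. Then $\rho:=\ip wy\in[1/2,3/2]$, and $y$ satisfies these constraints. By \eqref{eq-round},
\[
\Psi(G'y')\le\Psi(h-\rho a)\le\epsilon n-\rho(P-Q)+2\nu P.
\]
Put $\rho':=\ip w{y'}\in[-3/2,3/2]$, so that $Gy'=G'y'+\rho'a$. If $\rho'<0$, the constraints ensure that adding $\rho'a$ does not increase the norm of any group in $\cU$. In that case
\[
-\epsilon n\le\Psi(Gy')\le\Psi(G'y')+\tfrac32Q\le\epsilon n-P/4+2\nu P,
\]
which is impossible for small $\eta$. So $\rho'\ge0$, and $-\epsilon n\le\Psi(Gy')\le\Psi(G'y')+\rho'(P-Q)$. It follows that $\rho-\rho'\le C\eta$.

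Apply Lemma \ref{lem-count} with $M=1$ and the triples $(a,y',C\eta)$. We may take $Z=e^{C\eta r\log(1/\eta)}$ and, by \eqref{eq-reward}, $\Gamma=\frac16C_1\eta r\log(1/\eta)$. A large $C_1$ makes the probability exponentially small.
\end{proof}

The third property is that the group norms have no gap near zero.

\begin{proposition}\label{prop-nogap}
For every sufficiently small $t>0$ there is $\epsilon>0$ such that, with overwhelming probability, every $\epsilon$-critical pair has at least $t^{d+2}r$ groups with $t\le|h_i|\le6t$.
\end{proposition}
\begin{proof}
Let $\zeta$ be small in terms of $t$, and put
\[
l:=\lceil t^{d+2}r\rceil,\qquad\nu^2:=\zeta^2t^{d+3},\qquad\epsilon:=\zeta^2t^{2d+4}.
\]
Suppose that an $\epsilon$-critical pair has fewer than $l$ such groups. By Lemma \ref{lem-basic}(iii), there is $\gamma\in t\mathbb Z\cap[c_0/2,C_0]$ such that at least $ctr$ groups outside $\cS$ satisfy $|h_i|-\gamma\in[3t,4t]$. Every $l$-element set $\cU$ of these groups gives a shift $a$, with length $\gamma$ on $\cU$ and zero elsewhere. This provides $M\ge(ct^{-d-1})^l$ distinct shifts, all paired with the same $y$.

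Fix one of them, let $\|w-y\|\le2\zeta$, and use the notation of \eqref{eq-decode}. On $\cU$ we have $|h_i|-\rho\gamma\ge2t$, so \eqref{eq-angle} gives $|h_i-\rho\gamma\omega_i|\le|h_i|-\rho\gamma+C\nu^2/t$. Thus \eqref{eq-decode} yields
\begin{equation}\label{eq-ng}
\rho\le\frac{\Phi(h'+\rho'a)-\Phi(h')}{\gamma l}+C\zeta^2t^{d+2}.
\end{equation}

\emph{The matrix $G'$ nearly determines $\cU$.} By \eqref{eq-ng}, $\rho\le\rho'+\zeta^2$. Hence $\|w-y'\|^2=\|w-y\|^2+2(\rho-\rho')\le6\zeta^2$, which gives $\|y'-y\|\le5\zeta$ and $|\rho'-1|\le3\zeta$. Let $h^\circ$ be obtained from $h$ by shortening each group in $\cU$ by $\gamma$, without changing its direction. Then $\|h'-h^\circ\|\le C\zeta\sqrt n$, so at most $l':=C\zeta^2r/t^2\le l$ groups have $|h'_i-h^\circ_i|>t$. Consequently, the set $\cI:=\{i:2t\le|h'_i|\le5t\}$, which depends only on $G'$, satisfies
\begin{equation}\label{eq-I}
|\cI|\le3l,\qquad|\cU\setminus\cI|\le l'.
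\end{equation}

\emph{Wrong directions are penalized.} For $i\in\cU\cap\cI$, put $\omega'_i:=h'_i/|h'_i|$. Since $\rho'\gamma\ge10t$, the triangle inequality and \eqref{eq-angle} give
\[
0\le|h'_i+\rho'\gamma\omega_i|-|h'_i|\le\rho'\gamma-\tfrac t2|\omega_i-\omega'_i|^2.
\]
The norm of every other group in $\cU$ changes by at most $\rho'\gamma$. So \eqref{eq-ng} implies
\[
\rho-\rho'\le L:=C\zeta^2t^{d+2}-\frac t{2\gamma l}\sum_{i\in\cU\cap\cI}|\omega_i-\omega'_i|^2.
\]
By the choice of $\nu$, we have $NL/\zeta^2\le Cl-ct^2\nu^{-2}\sum_{\cU\cap\cI}|\omega_i-\omega'_i|^2$.

\emph{Counting.} Let $\mathcal L(G')$ contain the triples $(a,y',L)$ for both signs of $y'$, all the above values of $\gamma$, all $l$-element sets $\cU$ for which \eqref{eq-I} holds, and all directions in $W_\nu$. There are at most $2^{3l}$ choices of $\cU\cap\cI$. Since $W_\nu$ is $\nu$-separated, each group of $\cU\cap\cI$ contributes a factor
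\[
\sum_{\omega\in W_\nu}e^{-ct^2|\omega-\omega'_i|^2/\nu^2}\le Ct^{-d}.
\]
The set $\cU\setminus\cI$ and its directions can be chosen in at most $\sum_{j\le l'}\binom rj(3/\nu)^{dj}$ ways. This is at most $2^l$ for small $\zeta$, because $\zeta^2\log(1/\zeta)\to0$. Thus we may take $Z=(Ct^{-d})^l$. Lemma \ref{lem-count} with $\Gamma=0$ bounds the probability by $3(Ct)^l$, which is exponentially small when $t$ is small.
\end{proof}

\subsection{The gap between restricted eigenvalue conditions}
Proposition \ref{prop-nogap} shows that the separation in the example of \cite{HLMQY} is typical, and that it occurs on a linear scale.

\begin{theorem}\label{thm-gap}
\begin{enumerate}[{\rm(i)}]
\item For every $q\in(0,1)$ there is $\theta_q>0$ such that $S_q(A)\ge S_1(A)+\theta_qr$ with overwhelming probability.
\item For every $\theta>0$ there is $q_0<1$ such that, with overwhelming probability, $S_q(A)\le S_1(A)+\lfloor\theta r\rfloor$ for all $q\in[q_0,1]$.
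\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $t\le c_0/12$ and $\epsilon$ as in Proposition \ref{prop-nogap}, decreasing $\epsilon$ so that $\epsilon d<(2^{1-q}-1)t^{d+3}$. For small $\theta_q$, the level $S:=S_1(A)+\lceil\theta_qr\rceil$ is at most $\bar S$, and \eqref{eq-above} gives $\Phi(Gy)\ge-\epsilon n$ for all unit $y$.

Let $\cS$ index the $S$ largest groups of $h=Gy$, and let $\tau$ be the smallest of their norms. Then $\tau\ge c_0$ by Lemma \ref{lem-basic}(iii), and
\[
\tau^{1-q}\left(\|h_{\cS^c}\|_{2,q}^q-\|h_\cS\|_{2,q}^q\right)\ge\Phi_\cS(h)+(2^{1-q}-1)\sum_{|h_i|\le\tau/2}|h_i|.
\]
The right side is positive if $\Phi_\cS(h)>0$. Otherwise the pair is $\epsilon$-critical, so the last sum is at least $t^{d+3}r$, and the right side is again positive.

(ii) We may assume $\theta\le c_0$. There are a unit vector $y$ and a set $\cS$ of size $S_1(A)+1$ with $\Phi_\cS(Gy)\le0$. Adding to $\cS$ any $\lfloor\theta r\rfloor$ of the groups from Lemma \ref{lem-basic}(iii) gives a set $\cJ$ with $\Phi_\cJ(Gy)\le-2c_0\lfloor\theta r\rfloor$. For $q\ge1/2$ and $s\ge0$ we have $|s^q-s|\le C(1-q)(1+s^2)$. Replacing the group norms by their $q$-th powers therefore changes $\Phi_\cJ(Gy)$ by at most $C(1-q)n$. So \eqref{eq-NSP} fails for $\cJ$ when $1-q\le c\theta$.
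\end{proof}

\section{A proximal spectral method for group sparse optimization}
The method alternates a convex proximal step with a step along one of a few candidate directions. Its parameters are $t>t_0>0$, integers $R$ and $K$, a weight $\Lambda$ and a stepsize $v$, all depending only on $\delta$ and $d$. We abbreviate $\sigma:=\sigma_{\bar S}$. This computable quantity measures the error: if $Az=Ax$ and $S\le\bar S$, then Lemma \ref{lem-basic}(ii) gives
\begin{equation}\label{eq-proxy}
c_2\|z-x\|-\sigma_S(x)\le\sigma(z)\le\|z-x\|+\sigma_S(x).
\end{equation}

For $z\in\R^n$, put $s:=\sigma(z)/\sqrt n$ and
\[
\cT:=\{i:|z_i|>t_0s\},\qquad\cB:=\{i\in\cT:|z_i|\le ts\},\qquad u_i:=z_i/|z_i|\quad(i\in\cT).
\]
Let $J:\R^\cT\to\R^n$ be the isometry that sends $f$ to $(f_iu_i)_{i\in\cT}$, extended by zero. Consider the quadratic form
\begin{equation}\label{eq-form}
\mathcal Q(f):=\|AJf\|^2+\beta\|f_\cB\|^2,\qquad\beta:=|\cB|/m.
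\end{equation}
If $\cB$ is empty, let $\mathcal D(z)$ be empty. Otherwise, let $\mathcal D(z)$ consist of the unit vectors
\[
J\mathbf 1_\cT/\sqrt{|\cT|},\qquad-J\mathbf 1_\cB/\sqrt{|\cB|},\qquad\pm J\psi_j,
\]
where the $\psi_j$ are orthonormal eigenvectors for the $\min\{R,|\cT|\}$ smallest eigenvalues of $\mathcal Q$.

\medskip
\noindent\textbf{PSM-GSO}\\
Start from the minimum-norm solution $x^0:=A^+b$. Given $x^k$, put $s_k:=\sigma(x^k)$. If $s_k=0$, set $x^{k+1}:=x^k$. Otherwise proceed as follows.
\begin{enumerate}[1.]
\item Put $\lambda_k:=\Lambda s_k/\sqrt n$. For $w\in\R^n$, let $P_k(w)$ denote a feasible point within distance $s_k/n$ of the solution of
\begin{equation}\label{eq-prox}
\min\left\{\tfrac12\|z-w\|^2+\lambda_k\|z\|_{2,1}:Az=b\right\}.
\end{equation}
\item Form $\mathcal Z_0:=\{P_k(x^k)\}$ and, for $0\le j<K$,
\[
\mathcal Z_{j+1}:=\{P_k(z-vs_kg):z\in\mathcal Z_j,\ g\in\mathcal D(z)\}.
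\]
\item Let $\cJ$ index the $\bar S$ largest groups of $x^k$, and let $\tilde x$ minimize $\|z_{\cJ^c}\|$ subject to $Az=b$.
\item Let $x^{k+1}$ minimize $\sigma$ over $\{\tilde x\}\cup\mathcal Z_0\cup\dots\cup\mathcal Z_K$.
\end{enumerate}

\subsection{Descent directions}
The sets $\cT$ and $\cB$ may depend on $A$ in an arbitrary way, so $\mathcal Q$ can have very small eigenvalues. However, it has only boundedly many.

\begin{lemma}\label{lem-spec}
For every $\beta_0\in(0,1)$ there is $R$ such that the following holds with overwhelming probability. For all $\cB\subseteq\cT$ with $|\cB|\ge\beta_0r$ and $|\cT|\le m+|\cB|/2$, and for all unit vectors $u_i$, the form \eqref{eq-form} has fewer than $R$ eigenvalues in $[0,(\beta/36)^2]$.
\end{lemma}
\begin{proof}
First fix $\cT$, $\cB$ and the $u_i$. Then $\sqrt m\,AJ$ is standard Gaussian, and $\beta_0/d\le\beta\le2$. For the set $E$ of unit vectors with $\|f_\cB\|\le\sqrt\beta/8$, if it is nonempty,
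\[
\mathbb E\max_{f\in E}\ip gf\le\sqrt{|\cT|-|\cB|}+\sqrt{\beta|\cB|}/8\le\sqrt m\,(1-\beta/8).
\]
Unit vectors outside $E$ satisfy $\mathcal Q(f)\ge\beta^2/64$. By (F2) and concentration, the set $\Omega$ of matrices $AJ$ for which $\mathcal Q(f)\ge(\beta/9)^2$ on the whole unit sphere has probability at least $1/2$.

Suppose that $\mathcal Q$ has $R$ eigenvalues at most $(\beta/18)^2$. The difference between $AJ$ and any matrix in $\Omega$ then maps each of $R$ orthonormal eigenvectors to a vector of norm at least $\beta/18$. So $AJ$ is at Frobenius distance at least $\sqrt R\beta/18$ from $\Omega$. By (F1), this has probability at most $e^{-mR\beta^2/648}$.

For large $R$, we can take a union bound over the at most $3^r$ pairs $(\cT,\cB)$ and over all $u_i\in W_\nu$, where $\nu=c\beta_0$. Rounding arbitrary $u_i$ to $W_\nu$ changes $AJ$ by at most $\nu\|A\|\le\beta/36$ in operator norm. The min-max principle completes the proof.
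\end{proof}

The next proposition combines the three structural properties of Section 2.

\begin{proposition}\label{prop-dir}
There are constants $t,t_0,R$ and $\kappa,\epsilon_1\in(0,1)$ such that the following holds with overwhelming probability. Let $S\le\min\{\bar S,S_1(A)+\epsilon_1^2r\}$, and let $z\ne x$ satisfy
\begin{equation}\label{eq-hyp}
Az=Ax,\qquad\|z\|_{2,1}\le\|x\|_{2,1}+\epsilon_1\sqrt n\,\|z-x\|,\qquad\sigma_S(x)\le\epsilon_1\|z-x\|.
\end{equation}
Then $\ip g{z-x}\ge\kappa\|z-x\|$ for some $g\in\mathcal D(z)$.
\end{proposition}
\begin{proof}
We choose $t$ small, then $t_0$ small in terms of $t$. Finally we choose $\epsilon_1\le t_0^4$ so small that the finitely many applications of Propositions \ref{prop-support}--\ref{prop-nogap} below are valid for $\epsilon=6\epsilon_1$. The constants $c,C$ do not depend on these choices. By homogeneity, assume that $h:=z-x=Gy$ with $\|y\|=1$. Let $\cS$ index the $S$ largest groups of $x$.

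\emph{Step 1: the pair $(h,\cS)$ is critical.} We have $\|x_{\cS^c}\|\le2\epsilon_1\sqrt n$, and Lemma \ref{lem-basic}(ii) gives $c_2\le s\le3$. Put $\Delta_i:=|z_i|+|h_i|-|x_i|\ge0$. Then
\begin{equation}\label{eq-cone}
\|z\|_{2,1}-\|x\|_{2,1}\ge\Phi_\cS(h)+\sum_{i\in\cS}\Delta_i-2\|x_{\cS^c}\|_{2,1}.
\end{equation}
Together with \eqref{eq-above} and \eqref{eq-hyp}, this shows that $(h,\cS)$ is $6\epsilon_1$-critical and that $\sum_\cS\Delta_i\le10\epsilon_1n$.

\emph{Step 2: the sizes of $\cT$ and $\cB$.} Exchanging a group of $\cS$ with $|h_i|<c_0/2$ for a group from Lemma \ref{lem-basic}(iii) lowers $\Phi_\cS(h)$ by at least $c_0$. So $\cS$ has at most $C\epsilon_1r$ such groups. Also, at most $C\epsilon_1^2r/t_0^2$ groups outside $\cS$ have $|x_i|>c_2t_0/2$. Call the groups of these two kinds exceptional; there are at most $Ct_0r$ of them.

Every non-exceptional group of $\cT$ has $|h_i|\ge c_2t_0/2$. Hence Proposition \ref{prop-support} gives $|\cT|\le m+Ct_0r$. Put $t':=c_2t/7$. Every non-exceptional group with $t'\le|h_i|\le6t'$ lies outside $\cS$ and has $t'/2\le|z_i|\le7t'$, so it belongs to $\cB$. By Proposition \ref{prop-nogap}, for small $t_0$,
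\[
|\cB|\ge\beta_0r,\qquad|\cT|\le m+|\cB|/2,\qquad\text{where }\beta_0:=(t')^{d+2}/2.
\]
Take $R$ from Lemma \ref{lem-spec} for this $\beta_0$.

\emph{Step 3: the error is nearly radial on $\cT$.} Put $f:=J^\top h$, so that $f_i=\ip{u_i}{h_i}$. For $i\in\cT\setminus\cS$, we have $f_i\ge|h_i|-2|x_i|$ and $|h_i-f_iu_i|\le|x_i|$. For $i\in\cT\cap\cS$, the identity $(|z_i|+|h_i|)^2-|x_i|^2=2|z_i|(|h_i|+f_i)$ gives
\[
|h_i|+f_i\le\Delta_i\left(1+|h_i|/|z_i|\right).
\]
Moreover, $|h_i-f_iu_i|^2\le2|h_i|(|h_i|+f_i)$. If $|h_i|\le4d/t_0$, both $|h_i|+f_i$ and $|h_i-f_iu_i|^2$ are therefore at most $C\Delta_i/t_0^3$.

The groups of $\cS$ with $|h_i|>4d/t_0$ have total $\ell_{2,1}$ norm at most $t_0r$. By Proposition \ref{prop-tail}, their total squared norm is at most $C_1t_0r\log(1/t_0)$. Summing over the groups, we obtain
\begin{gather}
\sum_{i\in\cT\setminus\cS}(|h_i|-f_i)+\sum_{i\in\cT\cap\cS}(|h_i|+f_i)\le Ct_0r,\label{eq-rad1}\\
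\sum_{i\in\cT}|h_i-f_iu_i|^2\le Ct_0r\log(1/t_0).\label{eq-rad2}
\end{gather}
All terms on the left of \eqref{eq-rad1} are nonnegative.

\emph{Step 4: the two sign directions.} If $\sum_\cT f_i>t_0r$ or $\sum_\cB f_i<-t_0r$, then one of the first two vectors in $\mathcal D(z)$ satisfies $\ip gh\ge t_0\sqrt r\ge ct_0\|h\|$, and we are done. Suppose that neither inequality holds. By \eqref{eq-rad1},
\[
t_0r\ge\sum_{i\in\cT}f_i\ge\Phi_\cS(h)-\|h_{\cS^c\setminus\cT}\|_{2,1}+\|h_{\cS\setminus\cT}\|_{2,1}-Ct_0r.
\]
On $\cS^c\setminus\cT$ we have $|h_i|\le3t_0+|x_i|$. It follows that $\|h_{\cS\setminus\cT}\|_{2,1}\le Ct_0r$. Proposition \ref{prop-tail} and \eqref{eq-rad2} now give
\begin{equation}\label{eq-Jf}
\|h-Jf\|^2\le Ct_0r\log(1/t_0).
\end{equation}
Similarly, $|h_i|\le3t+|x_i|$ on $\cB\setminus\cS$. Hence, for $t_0\le t\beta_0$, \eqref{eq-rad1} gives
\[
\|h_{\cB\cap\cS}\|_{2,1}\le\|h_{\cB\setminus\cS}\|_{2,1}-\sum_{i\in\cB}f_i+Ct_0r\le Ct|\cB|.
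\]
Apply Proposition \ref{prop-tail} with $\eta=Ct|\cB|/r$. Since $|\cB|\ge\beta_0r$, we have $\log(1/\eta)\le C\log(1/t)$. Therefore
\begin{equation}\label{eq-fB}
\|f_\cB\|^2\le\|h_\cB\|^2\le Ct\log(1/t)\,|\cB|.
\end{equation}

\emph{Step 5: the spectral directions.} By \eqref{eq-Jf}, $\|f\|^2\ge cn$. Since $Ah=0$, \eqref{eq-Jf} and \eqref{eq-fB} yield
\[
\frac{\mathcal Q(f)}{\|f\|^2}\le Ct_0\log(1/t_0)+Ct\log(1/t)\,\beta^2\le\frac14\Big(\frac\beta{36}\Big)^2,
\]
by the choice of $t$ and then of $t_0$. So at least three quarters of $\|f\|^2$ lies in the eigenspaces with eigenvalue at most $(\beta/36)^2$. By Lemma \ref{lem-spec}, their total dimension is less than $R$. Thus some $\psi_j$ satisfies
\[
|\ip{J\psi_j}h|=|\ip{\psi_j}f|\ge c\|h\|/\sqrt R.
\]
The proposition follows with $\kappa=c\min\{t_0,R^{-1/2}\}$.
\end{proof}

\subsection{Linear convergence and global recovery bound}
We can now prove the main result.

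\begin{theorem}\label{thm-main}
For every $d\ge1$ and $\delta\in(0,1/2)$, there are $\theta>0$, $C>0$ and parameters of the {\rm PSM-GSO} with the following property. Let $A\in\R^{m\times n}$ have independent $N(0,1/m)$ entries, where $n=rd$ and $\delta\le m/n\le1-\delta$, and put $S:=S_1(A)+\lfloor\theta r\rfloor$. With overwhelming probability, the following hold simultaneously for all $\bar x\in\R^n$ and $e\in\R^m$, with $b=A\bar x+e$.
\begin{enumerate}[{\rm(i)}]
\item For every $k\ge0$, $\ \|x^k-\bar x\|\le C\left(2^{-k}\|\bar x\|+\sigma_S(\bar x)+\|e\|\right)$.
\item If $e=0$ and $\bar x$ is $S$-sparse, then $x^k=\bar x$ for all $k\ge Cn\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the constants of Proposition \ref{prop-dir}, and set
\[
\alpha:=\frac{c_2}8,\qquad\Lambda:=\frac8{c_2\alpha\epsilon_1},\qquad v:=\frac{\kappa\alpha}2,\qquad\iota:=\frac{(c_2v)^2}8,\qquad K:=\lceil2/\iota\rceil.
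\]
Choose $\theta$ so small that $\sqrt\theta\le\alpha\epsilon_1$, $64\Lambda\sqrt\theta\le\iota$ and $S\le\bar S$. The last requirement can be met by Lemma \ref{lem-basic}(i).

Put $x:=\bar x+A^+e$. Then $Ax=b$, $\|x-\bar x\|\le C\|e\|$ and $\sigma_S(x)\le\sigma_S(\bar x)+C\|e\|$. Step 3 of the method ensures that $s_{k+1}\le s_k$. We claim that
\begin{equation}\label{eq-halve}
\sigma_S(x)<\sqrt\theta\,\|x^k-x\|\quad\Longrightarrow\quad s_{k+1}\le s_k/2.
\end{equation}
Assume the hypothesis of \eqref{eq-halve}, and put $D:=\|x^k-x\|$. By \eqref{eq-proxy}, $c_2D/2\le s_k\le2D$.

We first examine the proximal step. Let $\|w-x\|\le2D$, and let $z^*$ solve \eqref{eq-prox}. Strong convexity gives
\[
\|z^*-x\|^2+2\lambda_k\left(\|z^*\|_{2,1}-\|x\|_{2,1}\right)\le\|w-x\|^2.
\]
In particular, $\|z^*\|_{2,1}-\|x\|_{2,1}\le2D^2/\lambda_k\le\epsilon_1\alpha\sqrt nD/2$. On the other hand, \eqref{eq-above} and the general inequality \eqref{eq-cone} give
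\[
\|z^*\|_{2,1}-\|x\|_{2,1}\ge-2\sqrt{\theta n}\,(\|z^*-x\|+D).
\]
Therefore
\[
\|z^*-x\|^2\le\|w-x\|^2+8\Lambda\sqrt\theta\,D\,(\|z^*-x\|+D).
\]
This forces $\|z^*-x\|\le3D$, so the last term is at most $\iota D^2/2$. Since $\|P_k(w)-z^*\|\le2D/n$, we conclude for large $n$ that
\begin{equation}\label{eq-P}
\|P_k(w)\|_{2,1}\le\|x\|_{2,1}+\epsilon_1\alpha\sqrt nD,\qquad\|P_k(w)-x\|^2\le\|w-x\|^2+\iota D^2.
\end{equation}

We now follow one path through the sets $\mathcal Z_j$. The point $z^0:=P_k(x^k)$ satisfies $\|z^0-x\|^2<2D^2$. Suppose that $z^j=P_k(w)\in\mathcal Z_j$ for some $w$ with $\|w-x\|\le2D$, and that $\alpha D\le\|z^j-x\|\le2D$. Then \eqref{eq-hyp} holds for $z^j$, and Proposition \ref{prop-dir} provides a direction $g\in\mathcal D(z^j)$. As $vs_k\le\kappa\alpha D$,
\[
\|z^j-vs_kg-x\|^2\le\|z^j-x\|^2-(vs_k)^2\le\|z^j-x\|^2-2\iota D^2.
\]
By \eqref{eq-P}, the point $z^{j+1}:=P_k(z^j-vs_kg)$ satisfies $\|z^{j+1}-x\|^2\le\|z^j-x\|^2-\iota D^2$. This cannot happen $K$ times. Hence $\|z^j-x\|<\alpha D$ for some $j\le K$, and \eqref{eq-proxy} gives
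\[
s_{k+1}\le\sigma(z^j)\le(\alpha+\sqrt\theta)D\le c_2D/4\le s_k/2.
\]
This proves \eqref{eq-halve}.

(i) If the hypothesis of \eqref{eq-halve} fails, then $s_k\le(1+\theta^{-1/2})\sigma_S(x)$ by \eqref{eq-proxy}. Since $s_0\le\|x^0\|\le\|x\|$, induction gives
\[
s_k\le\max\left\{2^{-k}\|x\|,\ (1+\theta^{-1/2})\sigma_S(x)\right\}.
\]
The first inequality in \eqref{eq-proxy} now yields (i).

(ii) Here $x=\bar x$, $s_{k+1}\le s_k/2$ and $\|x^k-x\|\le s_k/c_2$ for all $k$. Let $\mu_1\ge\mu_2\ge\cdots$ be the group norms of $x$, so that $s_0\le\sqrt r\mu_1$ and $\mu_{S+1}=0$. Suppose that $s_k\le\sqrt r\mu_j$ with $\mu_j>0$. After $C\log n$ further iterations, the error is less than $\mu_j/2$. In the current iterate, the $j$ largest groups of $x$ are then larger than every group outside the support of $x$, so they belong to $\cJ$. Step 3 gives
\[
\sigma(\tilde x)\le\|x_{\cJ^c}\|\le\sqrt r\mu_{j+1}.
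\]
After at most $S$ such phases we have $s_k=0$, that is, $x^k=x$.
\end{proof}

\begin{remark}
The method runs in polynomial time in the real arithmetic model, with an exponent independent of $\delta$ and $d$. Each iteration involves one least squares problem and a bounded number of symmetric eigenvalue problems and problems \eqref{eq-prox}. The objective of \eqref{eq-prox} is $1$-strongly convex, and its nonsmooth part is $\Lambda s_k$-Lipschitz, so $O(n^2)$ projected subgradient steps reach the required accuracy. Exact eigenvectors are not needed either: Step 5 in the proof of Proposition \ref{prop-dir} tolerates a perturbation of $\mathcal Q$ of operator norm $1/n$.
\end{remark}

By definition, convex minimization fails to recover some vector of sparsity $S_1(A)+1$. Since $S_1(A)\le r$, the case $d=1$ of Theorem \ref{thm-main} gives the following.

\begin{corollary}
For every undersampling ratio in $(0,1)$, there are $\theta>0$ and a deterministic polynomial-time algorithm with the following property. With overwhelming probability over a Gaussian matrix $A$, it recovers every vector with at most $(1+\theta)S_1(A)$ nonzero entries, where $S_1(A)$ is the strong threshold of $\ell_1$ minimization for that matrix.
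\end{corollary}

Finally, Theorems \ref{thm-gap} and \ref{thm-main} together answer the question of Section 1.1 for Gaussian matrices and $q$ close to $1$.

\begin{corollary}\label{cor-q}
There is $q_0=q_0(\delta,d)<1$ such that, for every fixed $q\in[q_0,1)$, the following hold with overwhelming probability.
\begin{enumerate}[{\rm(i)}]
\item There are at least $\theta_qr$ sparsity levels $S$ at which the $(2,q)$-{\rm GREC}$(S,S)$ holds and the $(2,1)$-{\rm GREC}$(S,S)$ fails.
\item Whenever the $(2,q)$-{\rm GREC}$(S,S)$ holds and $b=A\bar x$ with $\bar x$ being $S$-sparse, the {\rm PSM-GSO} computes the unique global minimizer $\bar x$ of \eqref{eq-Pq} in polynomial time.
\end{enumerate}
\end{corollary}

\begin{remark}
The constant factor in the running time is very large, so these results concern tractability and do not provide a practical solver. They do not determine the largest sparsity attainable in polynomial time. In particular, we do not know whether Corollary \ref{cor-q}{\rm(ii)} extends to $q=1/2$, the exponent that performs best in the experiments of \cite{HLMQY}.
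\end{remark}

\end{document}
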